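# Non-Additive Shortest Paths with Smooth Costs: Approximation in $\tilde O(m/\sqrt{\varepsilon})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-additive shortest path (NASP) problem, every edge of a digraph has a non-negative cost and resource, and one seeks a path minimizing its cost plus a convex non-decreasing function $U$ of its resource. We give a randomized $(1+\varepsilon)$-approximation scheme running in $\tilde O(m/\sqrt\varepsilon)$ expected time on any digraph with $m$ edges, provided that $U(2y)=O(U(y))$ and $y^2U''(y)=O(U(y))$. Here $\tilde O$ hides factors polylogarithmic in the graph size, the weights and $1/\varepsilon$. Under the randomized Strong Exponential Time Hypothesis, this time is optimal up to subpolynomial factors already for $U(y)=y^2$. We also treat less smooth functions, and smooth monotone utilities of both attributes that need not be convex.

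## 1 Introduction

A traveller who values time non-linearly does not face an ordinary shortest path problem. If a path $p$ has cost $c(p)$ and consumes $r(p)$ units of a resource such as time, its value is $c(p)+U(r(p))$, with $U$ convex and non-decreasing. Minimizing this value is the *non-additive shortest path* (NASP) problem, which arises as the routing step in traffic equilibrium computations.

Tsaggouris and Zaroliagis [10] solved the Lagrangian relaxation of NASP with logarithmically many shortest path computations. They closed the remaining duality gap by an enumeration that has no polynomial bound. Their experiments, conducted with a quadratic $U$, suggest that NASP is usually not much harder than the additive problem. We ask how much harder it is in the worst case, for a prescribed accuracy.

Approximation schemes for NASP go through approximate Pareto curves [2, 8, 11]. With two attributes, $n$ nodes and $m$ edges, the scheme of [11] takes $\tilde O(mn/\varepsilon)$ time. For the closely related resource constrained problem, with slack $1+\varepsilon$ in both attributes, the $mn$ barrier on digraphs was broken in [4]. Ashvinkumar [3] recently reached $\tilde O(m/\varepsilon^9)$, without optimizing the exponent. Any method that lists an approximate Pareto curve must pay $\Omega(1/\varepsilon)$, since the curve can have that many points. The convex hull of the curve can be approximated with $\tilde O(1/\sqrt\varepsilon)$ points [5], but because of the duality gap these may contain no good solution to NASP.

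We show that, for smooth objectives, the gap can be closed at the price of approximating the hull. Our results are the following.

(i) Let $U$ be convex and non-decreasing with $U(2y)=O(U(y))$ and $y^2U''(y)=O(U(y))$. A randomized algorithm finds, with high probability, $(1+\varepsilon)$-optimal paths from a source to all nodes in $\tilde O(m/\sqrt\varepsilon)$ expected time. This covers every fixed polynomial with non-negative coefficients. Without the condition on $U''$, the time is governed by the second differences of $U$ (Theorem 2).

(ii) Under the randomized Strong Exponential Time Hypothesis (SETH), time $(m/\sqrt\varepsilon)^{1-\delta}$ is impossible for $U(y)=y^2$, whatever polynomial relation holds between $m$ and $1/\varepsilon$ (Theorem 3). This is a short adaptation of the bicriteria path lower bound in [1].

(iii) In the same time one can compute $\tilde O(1/\sqrt\varepsilon)$ paths per node that serve simultaneously all monotone utilities $f(c,r)$ satisfying a fixed smoothness and growth condition (Theorem 4).

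The main obstacle is that a labeling algorithm which discards nearly dominated labels may lose accuracy at every node of a path. Our labels are entire value functions, kept in persistent trees. We combine them by cutting their domain at random points and keeping, on each piece, the function with the smallest sum. In expectation, this loses nothing with respect to any slowly varying average (Lemma 1). Cycles are handled by Dijkstra runs whose losses are repaid by the gains of later combinations (Lemmata 4 and 5).

Several auxiliary ideas are classical. Supporting a non-convex set by parabolas underlies augmented Lagrangians [9] and max-plus methods [7], and persistent trees come from [6]. Our results are theoretical: the logarithmic factors are large, and we report no experiments.

## 2 Preliminaries and Problem Formulation

Let $G=(V,E)$ be a digraph, possibly with parallel edges, in which every node is reachable from a source $s$. Costs $c(e)$ and resources $r(e)$ are integers in $[0,W]$ and add up along walks. Rational data can be scaled to this form, since the hypotheses of Theorems 2 and 4 do not depend on the units. For a target $v$, NASP is
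$$\min\{c(p)+U(r(p)) : p \text{ an } s\text{-}v \text{ path}\},$$
where $U$ is non-negative. We count an evaluation of the objective as one step.

All our objectives are non-decreasing in both attributes, so deleting cycles never hurts and we may work with walks. A *list* stores walks implicitly, together with their costs and resources. Any one of them can be written out within the time bound for computing the lists. "With high probability" means with probability at least $1-n^{-C}$, for any desired constant $C$.

Put $\psi(x)=\max\{x,0\}^2$. For all real $x,y$,
$$\psi(x+y)\le 2\psi(x)+2y^2. \tag{1}$$
For functions on $\mathbb Z$ we write $\langle w,P\rangle=\sum_x w(x)P(x)$, and $\langle w,P\rangle_I$ for the sum over $x\in I$.

## 3 The Quadratic Problem and its Solution

Everything will be reduced to the one-parameter family of objectives
$$F_\xi(q)=c(q)+\psi(r(q)+\xi).$$
Let $\mathrm{OPT}_v(\xi)$ be the minimum of $F_\xi$ over $s$-$v$ walks.

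We are given an integer $R\ge n$, larger than an absolute constant, and an accuracy $H$ with $\sqrt R\le H\le R$. We want to attain $\mathrm{OPT}_v(\xi)+H^2$ for all nodes $v$ and integers $\xi\in[-R,0]$ with $\mathrm{OPT}_v(\xi)\le R^2$. Fix
$$\ell=\lceil 10\sqrt{\ln R}\,\rceil,\quad g=\Big\lfloor \frac{H}{24\ell^2}\Big\rfloor,\quad \sigma=24\ell g,\quad L=\ell\sigma,\quad B=32R^2 .$$
Then $g\ge1$, $L\le H$, and $L/\sigma^2=1/(24g)$. In this section $\tilde O$ hides powers of $\log R$, and $X\lesssim Y$ means $X\le Y+O(R^{-10})$.

### 3.1 The Ingredients

A *profile* at a node $v$ is a non-decreasing function $P:\mathbb Z\to\{0,\dots,B\}$ together with, for each $x$ with $P(x)<B$, an $s$-$v$ walk $q$ such that
$$c(q)+2\psi(r(q)+x)\le P(x). \tag{2}$$
We call $q$ the *witness* at $x$. By (2), $P(x)=B$ for $x\ge 4R$. We use two operations on profiles.

The *extension* of a profile $P$ at $u$ along an edge $e=(u,v)$ is
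$$(P\oplus e)(x)=\min\{B,\;c(e)+P(x+r(e))\},$$
with $e$ appended to the witnesses. It is a profile at $v$, and $P\oplus e\ge P$ pointwise.

The *splice* takes a finite family $\mathcal F$ of profiles at $v$, a distinguished member $M$, and an integer interval $I$. It has three steps.

1. Cut $I$ between each two consecutive integers, independently with probability $1/g$. Call the resulting intervals *cells*.
2. On each cell, let $N^0$ agree with a member of $\mathcal F$ whose sum over that cell is smallest. Outside $I$, let $N^0=M$.
3. Return $N(x)=\min_{x'\ge x}N^0(x')$.

A witness at $x'$ also satisfies (2) at $x\le x'$ with the same value, so $N$ is a profile.

A weight $w:I\to\mathbb R_{>0}$ is called *gentle* if $|\ln w(x+1)-\ln w(x)|\le 2/(5g)$ throughout $I$. Since $\exp(2/5)<3/2$, a gentle weight satisfies
$$|w(x+1)-w(x)|\le \frac{\min\{w(x),w(x+1)\}}{2g}. \tag{3}$$
The splice does not know $w$. The first lemma shows that it is nevertheless as good, in expectation, as every member of the family.

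**Lemma 1** *For every $P\in\mathcal F$ and every gentle $w$, we have $\mathbb E\langle w,N\rangle_I\le\langle w,P\rangle_I$.*

*Proof.* Since $N\le N^0$, it suffices to treat $N^0$. Let $I=\{1,\dots,h\}$. For $0\le a<b\le h$, let $\pi(a,b)$ be the probability that $(a,b]$ is a cell, and let
$$D(a,b)=\max_{Q\in\mathcal F}\sum_{a<x\le b}(P(x)-Q(x))\ \ge 0 .$$

Consider a cell $(a,b]$ on which $Q$ is chosen. For $a<y<b$, let $S(y)$ and $S'(y)$ be the sums of $P-Q$ over $(a,y]$ and $(y,b]$. Then $S(y)\le D(a,y)$, $S'(y)\le D(y,b)$, and $S(y)+S'(y)=D(a,b)\ge0$. Hence both $|S(y)|$ and $|S'(y)|$ are at most $D(a,y)+D(y,b)$.

With $\Delta(y)=w(y+1)-w(y)$, summation by parts gives
$$\sum_{a<x\le b}w(x)(P-Q)(x)=w(b)D(a,b)-\sum_{a<y<b}\Delta(y)S(y)=w(a+1)D(a,b)+\sum_{a<y<b}\Delta(y)S'(y).$$
Put $E_1=\sum\pi(a,b)w(b)D(a,b)$ and $E_2=\sum\pi(a,b)w(a+1)D(a,b)$. Averaging the two expressions and summing over cells, we get
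$$\mathbb E\langle w,P-N^0\rangle_I\ \ge\ \frac{E_1+E_2}{2}-\sum_{a<y<b}\pi(a,b)\,|\Delta(y)|\,\big(D(a,y)+D(y,b)\big).$$

A cut after $y$ is $g-1$ times as likely to be absent as present, independently of the other cuts. Therefore
$$\sum_{b>y}\pi(a,b)=(g-1)\pi(a,y),\qquad \sum_{a<y}\pi(a,b)=(g-1)\pi(y,b).$$
By (3), the terms containing $D(a,y)$ total at most $E_1/2$, and those containing $D(y,b)$ total at most $E_2/2$. ∎

Splicing never simplifies a profile, so profiles may acquire many pieces. The next lemma shows that this costs little. Both operations look only to the right, so we store only the window $[-6R,4R]$. Values to its left occur only in the analysis.

**Lemma 2** *Profiles can be stored so that each of the following takes $\tilde O(1)$ time and leaves its argument intact: an extension; retrieving the witness at a position; and computing $\sum_{x\in I}w(x)P(x)$ for an interval $I$ in the window and a polynomial $w$ of degree $O(\log R)$ with $\tilde O(1)$-bit rational coefficients. A splice with $h$ cells takes $\tilde O(h|\mathcal F|)$ time.*

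*Proof.* We use balanced trees supporting split and concatenation, made persistent by path copying [6]. A leaf is a run of positions with a common witness, on which the values follow a polynomial of degree at most two. The initial profiles below have at most two runs. A tree has at most $10R+1$ leaves, and hence depth $O(\log R)$.

A tree node representing values $P_1,\dots,P_k$ stores $k$, $P_k$, and the moments $\sum_i i^aP_i$ for $a=0,\dots,O(\log R)$. The moments of a leaf follow from the formulas for sums of powers. Those of an inner node follow from its children by the binomial theorem.

Each tree node also has a pending tag, consisting of a constant to add to its values and a walk to append to its witnesses. Walks are binary concatenation trees annotated with their total cost and resource, so two tags compose in $\tilde O(1)$ time.

Thus splitting, concatenating, adding a constant and searching by value take $\tilde O(1)$ time. Weighted sums are read off the moments. An extension drops a prefix, pads with $B$, adds a tag, and replaces the values above $B$ by a constant run.

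A splice compares $|\mathcal F|$ sums per cell and obtains at most $h+2$ non-decreasing pieces. We process these from right to left. In each piece, the values exceeding the first value of the already processed part are replaced by a constant run with that value and its witness. ∎

The averages that we use are Gaussian. Define
$$\gamma(x)=\exp(-x^2/\sigma^2),\qquad \kappa_\tau(x)=\frac{\exp(-(x-\tau)^2/(2\sigma^2))}{\sigma\sqrt{2\pi}},$$
$$\omega_{j,\tau}(x)=\frac{g}{\pi\sigma^2}\,\gamma(\tau-jg)\,\gamma(x-jg).$$
For an integer $T$, let
$$J_T=\{j:|jg-Tg|\le L\},\qquad I_T=\{x:|x-Tg|\le 3L\}.$$
The point of the next lemma is that $O(\log R)$ fixed averages determine the averages at all nearby centres $\tau$, with positive coefficients.

**Lemma 3** *(i) For every integer $\tau\in[Tg,(T+1)g)$, we have $\|\sum_{j\in J_T}\omega_{j,\tau}-\kappa_\tau\|_1=O(R^{-40})$.*

*(ii) We have $1\le\sum_x\kappa_0(x)\le1+O(R^{-40})$ and $\sum_x x^2\kappa_0(x)\le 1.1\sigma^2$. The sums of $\kappa_0$ and $\gamma$ over $|x|\ge L$ are $O(R^{-40})$.*

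*(iii) There is a polynomial $\tilde\gamma$, of the kind allowed in Lemma 2, with $\gamma\le\tilde\gamma\le\gamma+R^{-50}$ on $[-L,L]$.*

*Proof.* The tail bounds follow from $\exp(-\ell^2/2)\le R^{-50}$. The second moment bound follows by comparison with the integral. Poisson summation gives
$$\sum_{j\in\mathbb Z}\exp\Big(-\frac{(j-\theta)^2}{A^2}\Big)=A\sqrt\pi\Big(1+2\sum_{k\ge1}\exp(-\pi^2k^2A^2)\cos 2\pi k\theta\Big).$$
Taking $A=\sigma\sqrt2$ and $\theta=0$ completes (ii).

For (i), use the identity
$$\gamma(\tau-jg)\gamma(x-jg)=\exp\Big(-\frac{(x-\tau)^2}{2\sigma^2}\Big)\exp\Big(-\frac{2(jg-(x+\tau)/2)^2}{\sigma^2}\Big)$$
and take $A=\sigma/(g\sqrt2)\ge\ell$. This gives $\sum_{j\in\mathbb Z}\omega_{j,\tau}=(1+O(R^{-100}))\kappa_\tau$. The indices outside $J_T$ have $|jg-\tau|\ge L$, so their total mass is $O(R^{-40})$.

For (iii), evaluate the Taylor polynomial of $\exp$ of even degree $10\ell^2$ at $-x^2/\sigma^2\in[-\ell^2,0]$. ∎

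### 3.2 The Splicing Algorithm

The algorithm keeps one profile $M_v$ per node. Initially $M_s=\min\{B,2\psi\}$, witnessed by the empty walk, and $M_v\equiv B$ for $v\ne s$. Define
$$\mathrm{key}_j(P)=\sum_{|x-jg|\le L}\tilde\gamma(x-jg)P(x).$$

There is one *phase* for each $T=\lfloor R/g\rfloor,\dots,\lfloor-2R/g\rfloor$, in decreasing order. Each $I_T$ lies in the stored window. A phase consists of $\lceil12\ln R\rceil$ *rounds*, and a round has two steps.

1. For each $j\in J_T$, run Dijkstra's algorithm with profiles as labels. Every node $v$ starts with label $M_v$, labels are compared by $\mathrm{key}_j$, and edges act by extension. Let $Q_{j,v}$ be the label with which $v$ is settled.
2. Simultaneously for all $v$, replace $M_v$ by a splice on $I_T$, using fresh random cuts. The family consists of $M_v$ (distinguished), all $Q_{j,v}$, and all $M_u\oplus e$ with $e=(u,v)$.

After the last phase, choose a residue class modulo $g$ uniformly at random. The list of $v$ consists of the witnesses of $M_v$ at the positions of this class in $[-6R,4R]$.

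We now discuss correctness. Extension never decreases a key, so nodes are settled in order of their keys. Consequently, for every edge $e=(u,v)$,
$$\mathrm{key}_j(Q_{j,v})\le \mathrm{key}_j(M_v),\qquad \mathrm{key}_j(Q_{j,v})\le\mathrm{key}_j(Q_{j,u}\oplus e). \tag{4}$$
For the second inequality, either $e$ is relaxed before $v$ is settled, or $\mathrm{key}_j(Q_{j,v})\le\mathrm{key}_j(Q_{j,u})$. By Lemma 3, (4) remains true with $\lesssim$ when $\mathrm{key}_j$ is replaced by $\langle\omega_{j,\tau},\cdot\rangle$. It also remains true after summing over $j\in J_T$.

Next, for every node $v$ and every integer $\tau$,
$$\text{a round increases } \mathbb E\langle\kappa_\tau,M_v\rangle \text{ by at most } O(R^{-10}). \tag{5}$$
Indeed, no value outside $I_T$ increases. If $|\tau-Tg|>4L$, then $\kappa_\tau$ has mass $O(R^{-40})$ on $I_T$. Otherwise its logarithmic derivative on $I_T$ is at most $7L/\sigma^2=7/(24g)$ in absolute value, and Lemma 1 applies.

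Fix a simple path $p=(v_0=s,v_1,\dots)$ with $c(p)\le R^2$. Fix also an integer $\tau_0\le R$ with $\tau_0-r(p)\ge-2R$. Let $e_i=(v_i,v_{i+1})$, $r_i=r(e_i)$ and $\tau_{i+1}=\tau_i-r_i$. Let $C_i$ be the cost of $p$ up to $v_i$. We follow the quantities
$$\varphi_i=\mathbb E\langle\kappa_{\tau_i},M_{v_i}\rangle-C_i .$$
The *segment* of phase $T$ is the set of consecutive indices $i$ with $\tau_i\in[Tg,(T+1)g)$.

Consider one round of phase $T$, and condition on the state before it. For $i$ in the segment, let $N_i$ be the conditional expectation of the new profile at $v_i$, and put
$$\beta_i=\sum_{j\in J_T}\langle\omega_{j,\tau_i},Q_{j,v_i}\rangle-C_i,\qquad \nu_i=\langle\kappa_{\tau_i},N_i\rangle-C_i .$$
The value $\beta_i$ may grow along the path. The next lemma bounds this loss in terms of the gain $\beta_i-\nu_i$ of the splice.

**Lemma 4** *For $i$ in the segment, $\nu_i\lesssim\beta_i\lesssim\langle\kappa_{\tau_i},M_{v_i}\rangle-C_i$. If $i+1$ is also in the segment, then*
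$$\beta_{i+1}-\nu_i\lesssim \exp(r_i/g)\,(\beta_i-\nu_i).$$

*Proof.* The upper bound on $\beta_i$ follows from (4) and Lemma 3(i). Write $\omega_j=\omega_{j,\tau_i}$, $Q_j=Q_{j,v_i}$ and $I=I_T$. By Lemma 3,
$$\beta_i-\nu_i=\sum_j\langle\omega_j,Q_j-N_i\rangle_I+O(R^{-10}). \tag{6}$$
On $I$ we have $|x-jg|\le4L$, so the logarithmic derivative of $\omega_j$ is at most $8L/\sigma^2=1/(3g)$ in absolute value. By Lemma 1, every term of the sum in (6) is non-negative. Hence $\nu_i\lesssim\beta_i$.

Now put $\omega'_j(x)=\omega_{j,\tau_{i+1}}(x-r_i)$. By Lemma 3(i), $\sum_j\omega'_j$ is within $O(R^{-40})$ of $\kappa_{\tau_i}$ in $\ell_1$. The second inequality of (4) gives $\beta_{i+1}\lesssim\sum_j\langle\omega'_j,Q_j\rangle-C_i$. Since $r_i<g$, each $\omega_j'$ has mass $O(R^{-40})$ outside $I$. Thus
$$\beta_{i+1}-\nu_i\lesssim\sum_j\langle\omega'_j,Q_j-N_i\rangle_I. \tag{7}$$

If $r_i=0$, then $\omega'_j=\omega_j$ and we are done. Otherwise $\omega'_j=\omega_j\exp(\lambda)$, where
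$$\lambda(x)=\frac{2r_i}{\sigma^2}\big((\tau_{i+1}-jg)+(x-jg)\big).$$
On $I$ we have $|\lambda|\le 12r_iL/\sigma^2=r_i/(2g)$. So the weight
$$w_j=\exp(r_i/g)\,\omega_j-\omega'_j=\omega_j\cdot\big(\exp(r_i/g)-\exp(\lambda)\big)$$
is positive on $I$. The absolute value of its logarithmic derivative is at most
$$\frac1{3g}+\frac{|\lambda'|}{\exp(r_i/g-\lambda)-1}\le\frac1{3g}+\frac{4g}{\sigma^2}\le\frac2{5g}.$$
Hence $w_j$ is gentle, and Lemma 1 gives $\langle w_j,Q_j-N_i\rangle_I\ge0$. Summing over $j$ and using (6) and (7) completes the proof. ∎

A single round may thus lose a constant multiple of what it gains. The gains accumulate, however, and they cannot grow geometrically for long.

**Lemma 5** *Let the segment of phase $T$ be $\{a,\dots,b\}$, and let $\varphi_i^k$ be the value of $\varphi_i$ after $k$ rounds of the phase. At the end of the phase, $\varphi_b\le\varphi_a^1+2R^{-2}$.*

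*Proof.* Let $\Psi_k=\min_{a\le i\le b}\varphi_i^k$. Take expectations in Lemma 4 for round $k+1$. Since $\mathbb E\nu_i=\varphi_i^{k+1}\ge\Psi_{k+1}$, we get
$$\mathbb E\beta_{i+1}-\Psi_{k+1}\lesssim\exp(r_i/g)\,(\mathbb E\beta_i-\Psi_{k+1}).$$
Iterate this up to $b$, starting from an index that attains $\Psi_k$. At that index $\mathbb E\beta_i\lesssim\Psi_k$. The resources inside the segment sum to less than $g$, there are at most $n\le R$ steps, and $\varphi_b^{k+1}\lesssim\mathbb E\beta_b$. Therefore
$$\varphi_b^{k+1}\le\Psi_{k+1}+3\max\{0,\Psi_k-\Psi_{k+1}\}+O(R^{-9}). \tag{8}$$

Put $\Gamma_k=\Psi_1-\Psi_k+R^{-2}$. Then $\Gamma_1=R^{-2}$ and $\Gamma_k\le34R^2$, and $\Gamma_k>0$ by (5). As $12\ln(3/2)>4$ and $R$ is large, some $k$ with $1\le k<\lceil12\ln R\rceil$ has $\Gamma_{k+1}\le\frac32\Gamma_k$.

For this $k$ we have $\Psi_k-\Psi_{k+1}\le\Gamma_{k+1}/3$, and (8) yields
$$\varphi_b^{k+1}\le\Psi_{k+1}+\Gamma_{k+1}+O(R^{-9})=\Psi_1+R^{-2}+O(R^{-9}).$$
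Finally $\Psi_1\le\varphi^1_a$, and (5) covers the remaining rounds. ∎

**Lemma 6** *If $p$ ends at $v$, then after the last phase*
$$\mathbb E\langle\kappa_{\tau_0-r(p)},M_v\rangle\le c(p)+\langle\kappa_{\tau_0},2\psi\rangle+1.$$

*Proof.* Initially $\varphi_0\le\langle\kappa_{\tau_0},2\psi\rangle$. The non-empty segments are processed in their order along $p$.

Suppose a segment starts at $a>0$. In the first round of its phase, the family at $v_a$ contains $M_{v_{a-1}}\oplus e_{a-1}$. The weight $\kappa_{\tau_a}$ is gentle on $I_T$ and has mass $O(R^{-40})$ outside it. So Lemma 1 gives $\varphi_a^1\lesssim\varphi_{a-1}$, where the right side is taken at the start of the phase.

Now apply Lemma 5 to each of the at most $R$ segments, and (5) to the $O(R\log R)$ other rounds. The total loss is $O(1/R)\le1$. ∎

It remains to pass from averages to a single walk. This is where the factor $2$ in (2) is used. It makes the error quadratic in $\sigma$, even though different positions have different witnesses.

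**Lemma 7** *Let $\xi\in[-R,0]$ be an integer with $\mathrm{OPT}_v(\xi)\le R^2$. With probability at least $1/6$, the list of $v$ contains a walk $q$ with $F_\xi(q)\le\mathrm{OPT}_v(\xi)+H^2$.*

*Proof.* Let $p$ be an optimal simple path and $z=\max\{0,r(p)+\xi\}$. Then $\mathrm{OPT}_v(\xi)=c(p)+z^2$, $z\le R$ and $r(p)\le2R$. Put $z_1=\lfloor z/2\rfloor$, $z_2=z-z_1$ and $\tau_0=z_1$.

Draw an integer $d$, independently of the algorithm, with probability proportional to $\kappa_0(d)$. Let
$$x=z_1-r(p)+d,\qquad Y=M_v(x)+2(z_2-d)^2 .$$
If $x$ has a witness $q$, then $r(q)+\xi\le(r(q)+x)+(z_2-d)$. By (1) and (2), this gives $F_\xi(q)\le Y$. If $x$ has no witness, then $Y\ge B$. In both cases $Y\ge\mathrm{OPT}_v(\xi)$.

By Lemmata 3(ii) and 6, and since $\mathbb Ed=0$,
$$\mathbb EY\le c(p)+1+2z_1^2+2z_2^2+4\,\mathbb Ed^2\le\mathrm{OPT}_v(\xi)+5\sigma^2 .$$
By Markov's inequality, with probability at least $1/2$,
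$$Y\le\mathrm{OPT}_v(\xi)+10\sigma^2\le\mathrm{OPT}_v(\xi)+H^2<B.$$
So with probability at least $1/3$, the position $x$ lies in the stored window and has a witness of the required quality.

The position $x$ falls in any given class modulo $g$ with probability at most $1/g+\kappa_0(0)\le2/g$. Hence a uniformly random class contains such a position with probability at least $1/6$. ∎

We turn to the running time. There are $\tilde O(R/H)$ rounds. Each makes $O(\log R)$ Dijkstra runs. Its splices have $O(\log R)$ cells in expectation, generated by sampling geometric gaps, and their families have total size $\tilde O(m)$. By Lemma 2, a round takes $\tilde O(m)$ expected time.

A round adds at most $n$ edges to a witness, so any witness can be written out in $\tilde O(nR/H)$ time. We repeat the algorithm $O(\log R)$ times, merge the lists, and take a union bound over the pairs $(v,\xi)$. This proves the following.

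**Theorem 1** *In $\tilde O(mR/H)$ expected time one can compute, for every node $v$, a list of $\tilde O(R/H)$ $s$-$v$ walks such that the following holds with high probability. For all $v$ and all integers $\xi\in[-R,0]$ with $\mathrm{OPT}_v(\xi)\le R^2$, some listed walk $q$ has $F_\xi(q)\le\mathrm{OPT}_v(\xi)+H^2$.*

## 4 The Approximation Scheme

### 4.1 From Parabolas to Convex Costs

We first restate Theorem 1 in a form that does not depend on the units.

**Lemma 8** *Given $\Lambda\ge1$ and $\delta\in(0,1]$, one can compute lists of size $\tilde O(\sqrt{\Lambda/\delta})$ in $\tilde O(m\sqrt{\Lambda/\delta})$ expected time such that the following holds with high probability. For every $s$-$v$ path $p$ with $r(p)>0$, every $A$ with $\max\{1,c(p)\}\le A\le nW/\delta$, and every $\mu\in[0,\Lambda]$, there are a walk $q$ in the list of $v$ and a number $y\in[-\mu/(2\Lambda),\sqrt{2/\Lambda}\,]$ with*
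$$r(q)\le(1+y)\,r(p),\qquad c(q)+A(\mu y+\Lambda y^2)\le c(p)+\delta A .$$

*Proof.* Let $\delta'=\delta/(16\Lambda)$. Let $R=\lceil3n/\delta'\rceil$, increased to the absolute constant of Section 3 if necessary, and let $H=R\sqrt{\delta'}$.

For all powers of two $\rho\in[1,2nW]$ and $\Theta\in[1,8\Lambda nW/\delta]$, apply Theorem 1 to the costs $\lceil R^2c(e)/\Theta\rceil$ and resources $\lceil Rr(e)/\rho\rceil$. Merge the resulting lists. Witnesses carry their original totals as well.

Given $p$, $A$ and $\mu$, consider the run with $r(p)\le\rho<2r(p)$ and $4\Lambda A\le\Theta<8\Lambda A$. Put
$$u=r(p)/\rho,\qquad \Lambda'=\Theta u^2/A\ge\Lambda,\qquad \theta=\mu/(2\Lambda')\le 1/2,$$
$$\Phi(q)=c(q)/\Theta+\psi\big(r(q)/\rho+u(\theta-1)\big).$$
Then $\Phi(p)\le1/2$. Let $\xi=\lceil Ru(\theta-1)\rceil\in[-R,0]$. In the rounded instance, $F_\xi(q)\ge R^2\Phi(q)$ for every walk $q$, while
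$$F_\xi(p)\le R^2\Phi(p)+3Rn\le R^2(\Phi(p)+\delta')\le R^2 .$$
So some listed $q$ has $\Phi(q)\le\Phi(p)+2\delta'$.

Let $y=\max\{r(q)/r(p)-1,\,-\theta\}$. Multiplying the last inequality by $\Theta$ gives
$$c(q)+A\Lambda'(y+\theta)^2\le c(p)+A\Lambda'\theta^2+\delta A .$$
Since $2\Lambda'\theta=\mu$ and $\Lambda'\ge\Lambda$, the claimed inequality follows. If $y\ge0$, that inequality forces $\Lambda y^2\le2$. ∎

From now on every list also contains the two lexicographically shortest paths, for the orders $(c,r)$ and $(r,c)$. One of them dominates any path with $c(p)=0$ or $r(p)=0$.

**Theorem 2** *Fix $K\ge1$. Let $U$ be non-negative, convex and non-decreasing, with $U(2y)\le KU(y)$ for all $y>0$. Let $\varepsilon\in(0,1]$ and an integer $k\ge2$ be given such that*
$$U(y-y/k)-2U(y)+U(y+y/k)\le\varepsilon\,U(y)\qquad\text{for all }y>0. \tag{9}$$
*Then $(1+\varepsilon)$-optimal solutions to NASP for all targets can be found, with high probability, in $\tilde O(m(k+1/\sqrt\varepsilon))$ expected time. In particular, if $U$ is twice differentiable on $(0,\infty)$ and $y^2U''(y)\le KU(y)$, the time is $\tilde O(m/\sqrt\varepsilon)$.*

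*Proof.* Put $\delta=\varepsilon/(3K)$ and $k'=\lceil\max\{3Kk,1/\sqrt\delta\}\rceil$. A second difference of $U$ is a convex non-decreasing function of its step, and it vanishes at step zero. So (9) holds with $k'$ and $\delta$ in place of $k$ and $\varepsilon$. Apply Lemma 8 with $\Lambda=8K\delta k'^2\ge8K$, and return the best walk in each list. This takes $\tilde O(mk')$ expected time.

Let $p$ be optimal, with value $A$ and resource $r^*$. We may assume $c(p)\ge1$ and $r^*\ge1$. We may also assume $A\le nW/\delta$, since otherwise the minimum resource path has value at most $A+nW\le(1+\delta)A$.

Let $\mu_0\ge0$ be a subgradient of $U$ at $r^*$, and put $\mu=\mu_0r^*/A$. Then $\mu\le U(2r^*)/A\le K$. Consider the non-negative convex function
$$D(y)=U((1+y)r^*)-U(r^*)-A\mu y,$$
and let $h=1/(2k')$. By (9), its second differences with step $h$ at points of $[-\frac12,\frac12]$ are at most $K\delta A$.

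Since $D(0)=0$, we get $D(\pm h)\le K\delta A$. By induction, $D(\pm ih)\le K\delta A\,i(i+1)/2$ for $i\le k'$. Hence, for $|y|\le\frac12$,
$$D(y)\le K\delta A\,\lceil |y|/h\rceil^2\le 2K\delta A+A\Lambda y^2 .$$

The pair $q,y$ provided by Lemma 8 has $|y|\le\frac12$. Therefore
$$c(q)+U(r(q))\le c(q)+U(r^*)+A(\mu y+\Lambda y^2)+2K\delta A\le(1+3K\delta)A=(1+\varepsilon)A .$$

For the last statement, Taylor's theorem bounds the left side of (9) by $4K^2U(y)/k^2$. So $k=\lceil 2K/\sqrt\varepsilon\,\rceil$ suffices. ∎

As a less smooth example, take the lateness penalty $U_\alpha(y)=y+\max\{y-1,0\}^\alpha$ with $1\le\alpha\le2$. It satisfies (9) with $k=O(\varepsilon^{-1/\alpha})$, so the running time is $\tilde O(m\varepsilon^{-1/\alpha})$.

### 4.2 A Matching Lower Bound

Randomized SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)N})$. We use the following result of Abboud, Bringmann, Hermelin and Shabtay [1]. Their reduction applies to randomized algorithms as well.

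> Assume SETH. For all $\zeta,\eta>0$ there is a constant $C$ such that no algorithm solves the following problem in time $O(N^{1+\zeta-\eta})$. Given $N$ Subset Sum instances, each with at most $C\log N$ numbers and a target of size $O(N^\zeta)$, decide whether at least one of them is solvable.

**Theorem 3** *Let $U$ be non-negative, convex, non-decreasing, and computable to any precision in polynomial time. Suppose that for some rational $y_0>0$ and some $\alpha\in[1,2]$,*
$$U(y_0-h)-2U(y_0)+U(y_0+h)=\Omega(h^\alpha)\quad\text{as }h\to0 .$$
*Assume randomized SETH, and let $\zeta,\delta>0$. Then no bounded-error algorithm finds $(1+\varepsilon)$-optimal solutions to NASP in time $O((m\varepsilon^{-1/\alpha})^{1-\delta})$. This holds even for a single target, on acyclic graphs with $O(\log m)$-bit rational data over a common denominator, and with $\varepsilon^{-1/\alpha}=m^{\zeta+o(1)}$.*

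*Proof.* Take $N$ Subset Sum instances as above, and delete the numbers that exceed their target. Choose an integer $S=\Theta(N^\zeta\log N)$ bounding every target and every total.

Put $h=y_0/S$, and let $d=\Omega(S^{-\alpha})$ be the second difference at $y_0$ with step $h$. Compute a non-negative multiple $\mu$ of $S^{-2}$ within $d/(4h)$ of $(U(y_0+h)-U(y_0-h))/(2h)$. Then
$$U(y_0+ih)-\mu ih\ge U(y_0)+d/4 \tag{10}$$
holds for $i=\pm1$. By convexity it holds for all integers $i$ with $0<|i|\le S$.

For an instance with target $T$ and total $\Sigma$, build a chain from $s$ to a common target node. Its first edge has cost $\mu h(S+T-\Sigma)$ and resource $h(S-T)$. Each number $x$ then contributes two parallel edges, with (cost, resource) equal to $(\mu hx,0)$ and $(0,hx)$.

A path selecting a subset of sum $T+i$ has value $\mu y_0+U(y_0+ih)-\mu ih$. For $i=0$ this is $\mu y_0+U(y_0)=O(1)$. For $i\ne0$ it is larger by at least $d/4$, by (10).

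So for a suitable $\varepsilon=\Theta(S^{-\alpha})$, a $(1+\varepsilon)$-optimal path has $i=0$ whenever some instance is solvable. Since $N\le m=O(N\log N)$, the assumed running time contradicts the quoted result. ∎

Thus Theorem 2 is optimal up to subpolynomial factors for every non-linear polynomial with non-negative rational coefficients, including the quadratic used in [10]. The same holds for $U_\alpha$ with rational $\alpha$.

## 5 Generalization

We finally let both attributes enter non-linearly, and drop convexity. Let $f(c,r)\ge0$ be non-decreasing in both arguments. We call $f$ *$K$-regular* if for all $c,r>0$ there are $a,b\in[0,K]$ with $a+b\ge1/K$ such that
$$f\big((1+x)c,(1+y)r\big)\le f(c,r)\,\big(1+ax+by+K(x^2+y^2)\big)\qquad\text{for }|x|,|y|\le\tfrac12. \tag{11}$$

By Taylor's theorem, every non-constant monomial $c^ur^v$ with real $u,v\ge0$ is $K$-regular for some $K$. The $K$-regular functions are closed under positive linear combinations and under minima. Examples are $c^u+r^u$, $cr$ and $c+\sqrt r$. So are the objectives $U_c(c)+U_r(r)$ of [10] when both parts are positive combinations of such monomials. The hard upper bounds on the attributes, also allowed in [10], are not covered.

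**Theorem 4** *Fix $K\ge1$ and let $\varepsilon\in(0,1]$. In $\tilde O(m/\sqrt\varepsilon)$ expected time one can compute, for every node $v$, a list of $\tilde O(1/\sqrt\varepsilon)$ $s$-$v$ walks such that the following holds with high probability. For every $v$ and every $K$-regular $f$, the list of $v$ contains a $(1+\varepsilon)$-optimal walk for $f$.*

*Proof.* Put $\Lambda_1=18K^2$, $\Lambda=2\Lambda_1^2$ and $\delta=\varepsilon/(3K)$. Apply Lemma 8 twice, the second time with the attributes exchanged, and add the lexicographically shortest paths. None of this depends on $f$.

Let $p$ be optimal for $f$. We may assume $c(p),r(p)\ge1$. Let $a,b$ be the coefficients in (11) at $(c(p),r(p))$. By symmetry assume $a\ge b$, so that $a\ge1/(2K)$.

Take $q$ and $y$ from Lemma 8 with $A=c(p)$ and $\mu=b/a\le1$. Then $|y|\le1/\Lambda_1$. Put $x=\delta-\mu y-\Lambda_1y^2$. We have
$$c(q)\le(1+x)c(p),\qquad r(q)\le(1+y)r(p),\qquad |x|\le\delta+2|y|\le\tfrac12 .$$
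Moreover,
$$ax+by=a\delta-a\Lambda_1y^2\le K\delta-9Ky^2,\qquad K(x^2+y^2)\le2K\delta^2+9Ky^2 .$$
By monotonicity and (11), the value of $q$ is at most $1+3K\delta=1+\varepsilon$ times that of $p$. ∎

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path", *ACM Transactions on Algorithms* 18:1(2022).

[2] H. Ackermann, A. Newman, H. Röglin, and B. Vöcking, "Decision-Making Based on Approximate and Smoothed Pareto Curves", *Theoretical Computer Science* 378(2007), pp. 253-270.

[3] V. Ashvinkumar, "A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs", arXiv:2610.18337, 2026.

[4] V. Ashvinkumar, A. Bernstein, and A. Karczmarz, "Faster Approximation Algorithms for Restricted Shortest Paths in Directed Graphs", in *Proc. SODA 2025*, pp. 5263-5277.

[5] I. Diakonikolas and M. Yannakakis, "Succinct Approximate Convex Pareto Curves", in *Proc. SODA 2008*, pp. 74-83.

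[6] J. Driscoll, N. Sarnak, D. Sleator, and R. Tarjan, "Making Data Structures Persistent", *Journal of Computer and System Sciences* 38(1989), pp. 86-124.

[7] W. Fleming and W. McEneaney, "A Max-Plus-Based Algorithm for a Hamilton-Jacobi-Bellman Equation of Nonlinear Filtering", *SIAM Journal on Control and Optimization* 38(2000), pp. 683-710.

[8] C. Papadimitriou and M. Yannakakis, "On the Approximability of Trade-offs and Optimal Access of Web Sources", in *Proc. FOCS 2000*, pp. 86-92.

[9] R.T. Rockafellar, "Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming", *SIAM Journal on Control* 12(1974), pp. 268-285.

[10] G. Tsaggouris and C. Zaroliagis, "Non-Additive Shortest Paths", Technical Report TR 2004/03/01, Computer Technology Institute, Patras, 2004.

[11] G. Tsaggouris and C. Zaroliagis, "Multiobjective Optimization: Improved FPTAS for Shortest Paths and Non-Linear Objectives with Applications", *Theory of Computing Systems* 45(2009), pp. 162-186.
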